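# Blind identification of variance-dependent sources from two sensors: the exact threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear mixtures of sources that are Gaussian given their variances, where the variances have arbitrary and unknown dependencies. When there are more sources than sensors, how often must a source dominate the others for its column of the mixing matrix to be determined? We answer this exactly for two sensors. Let $R$ be the ratio of the activity level of the source to that of the rest. For real data with at least three sources, a lower bound on $P(R\ge r)$ guarantees identifiability if and only if its ratio to $e^{-\lambda r}$ is unbounded, where $\lambda$ is $\pi$ divided by the range of the slopes of the other columns. For complex data with at least four sources in general position, the threshold is $r^{-1/2}e^{-\lambda r}$, where $\lambda^2$ is the lowest Dirichlet eigenvalue of the convex hull of those slopes. At the threshold, two mixing matrices with no common column can generate the same process, even when the lagged covariance matrix of the source energies has full rank. For real data with more sensors, the threshold is still exponential if the outer products of the columns span the symmetric matrices. We also give a contrast function for real data and bound its error, together with a minimax lower bound, when the variances are independent over time.

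*Key words:* blind source separation, dependent component analysis, underdetermined mixtures, identifiability, hyperbolic Brownian motion

## 1 Introduction

In blind source separation, $m$ sensors record linear combinations of $n$ hidden signals. Writing $\mathbf s(t)$ for the sources and $\mathbf x(t)$ for the recordings, we have

$$\mathbf x(t)=\mathbf A\mathbf s(t). \tag{1}$$

The first task is to find the columns $\mathbf a_1,\dots,\mathbf a_n$ of $\mathbf A$, up to order and scale. For a square matrix, this can be done if the sources are independent and nongaussian [4].

Hyvärinen and Hurri [9] allowed the sources to depend on each other through their variances, and left that dependence unspecified. They showed that a square mixture can be separated whenever the matrix

$$\mathbf K_{ij}=\operatorname{cov}\big(|s_i(t)|^2,\ |s_j(t-\Delta t)|^2\big) \tag{2}$$

has full rank at a nonzero lag. Later work has given estimating functions for this model [10], and identifiability results for other kinds of dependent sources [13,16,20]. All of it assumes that $\mathbf A$ has full column rank.

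Different tools are used when $n>m$. For independent nongaussian sources, any number of columns is identifiable [6]; see [19] for the case of one Gaussian source. Joint decompositions of covariance matrices can handle a number of sources that is at most quadratic in $m$ [5]. Methods based on sparsity or local dominance assume that each source is sometimes the only active one [7,21]. That assumption is an idealization, and it raises the question of how nearly alone a source has to be, and how often.

Here we answer this question for two sensors, for sources that are Gaussian given their variances. We obtain a necessary and sufficient condition for a bound on the frequency of dominance to guarantee identifiability. The critical frequency is found up to a constant factor, and its exponent is given by a Dirichlet eigenvalue computed from $\mathbf A$. Above it, no temporal structure is needed. At or below it, full rank of $\mathbf K$ does not restore the guarantee.

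We define the model in Section 2 and state the threshold in Section 3. Section 4 gives a contrast function and its accuracy, and Section 5 discusses related work and limitations. The proofs are in the appendices.

## 2 Model with more sources than sensors

### 2.1 Motivation

Gaussian sources with freely varying variances are a standard model for nonstationary signals [14], in particular for stereo recordings of several speakers [18]. Given the activity levels $v_j(t)$, the observation has covariance

$$\boldsymbol\Sigma(t)=\sum_j v_j(t)^2\,\mathbf a_j\mathbf a_j^*. \tag{3}$$

These matrices lie in a cone whose edges are the $\mathbf a_j\mathbf a_j^*$. With two real sensors and three sources, the cone already has an interior. If the normalized covariances stay away from its boundary, every column can be moved without changing the data.

If we could observe $\boldsymbol\Sigma(t)$, it would be enough that it comes arbitrarily close to each edge. But we see only one sample for each covariance matrix, and the distribution of $\mathbf x$ does not determine that of $\boldsymbol\Sigma$ [11]. Approaches to an edge can therefore be invisible if they are too rare.

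### 2.2 Definition of model

Following [9], let

$$\mathbf x(t)=\sum_{j=1}^n\mathbf a_j\,v_j(t)\,y_j(t). \tag{4}$$

The columns have unit length, and no two are parallel. The vector $\mathbf v(t)$ is nonnegative, nonzero and stationary, and is otherwise arbitrary. The $y_j(t)$ are independent of $\mathbf v$, and independent over $j$ and $t$.

We take the $y_j(t)$ to be standard Gaussian, and circular if the data are complex. Scale mixtures of Gaussians, such as Laplace or Student variables, are covered by absorbing their random scales into $\mathbf v$.

We call source $j$ *identifiable* if every model of the form (4) that generates the same process, with any finite number of sources, has a column parallel to $\mathbf a_j$. If all the sources are identifiable, then $\mathbf A$ is the unique mixing matrix with the fewest columns, up to order and scale.

Let $\theta_{jk}$ be the angle between the lines spanned by $\mathbf a_j$ and $\mathbf a_k$. The *dominance* of source $j$ is

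$$R_j=\frac{v_j}{\big(\sum_{k\ne j}v_k^2\sin^2\theta_{jk}\big)^{1/2}}\in[0,\infty]. \tag{5}$$

The denominator is the activity level of the mixture in the directions orthogonal to $\mathbf a_j$. A factor common to all the sources does not affect $R_j$.

We say that $\mathbf A$ is *spanning* if the $\mathbf a_k\mathbf a_k^*$ span the symmetric matrices, or the Hermitian matrices in the complex case. For two sensors this means $n\ge3$ in the real case. In the complex case it holds for generic columns when $n\ge4$.

## 3 An exact threshold for the model

Let $m=2$. For a given $j$, choose orthonormal coordinates in which $\mathbf a_j=(1,0)^T$. The other columns then have slopes $\alpha_k=a_{1k}/a_{2k}$. Let $\Omega_j$ be the convex hull of these slopes. If $\mathbf A$ is spanning, $\Omega_j$ is an interval in the real case and a polygon with nonempty interior in the complex case.

Let $\lambda_j^2$ be the lowest eigenvalue of $-\Delta$ on $\Omega_j$ with zero boundary values. For an interval, $\lambda_j$ is $\pi$ divided by its length. Define

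$$\Theta_j(r)=\begin{cases}e^{-\lambda_jr}&\text{for real data,}\\ r^{-1/2}e^{-\lambda_jr}&\text{for complex data.}\end{cases} \tag{6}$$

The following theorem is proven in Appendices A and B.

**Theorem 1** *Assume that $m=2$ and that $\mathbf A$ is spanning.*

*(i) If $P(R_j\ge r)/\Theta_j(r)$ is unbounded as $r\to\infty$, then source $j$ is identifiable. The distribution of a single $\mathbf x(t)$ suffices.*

*(ii) For every constant $C$ there are two models, with mixing matrices $\mathbf A$ and $\mathbf B$, that generate the same process although no column of $\mathbf B$ is parallel to a column of $\mathbf A$. The matrix $\mathbf B$ is a rotation of $\mathbf A$, and in both models*

$$P(R_j\ge r)\ge C\,\Theta_j(r)\quad\text{for all }j\text{ and all large }r.$$

*Both models are ergodic, have finite moments of all orders, and have a matrix $\mathbf K$ of full rank at every nonzero lag.*

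The two parts leave no gap. For any function $\Phi$, knowing that $P(R_j\ge r)\ge\Phi(r)$ for large $r$ guarantees identifiability of source $j$ if and only if $\Phi/\Theta_j$ is unbounded. For real data, a tail of $e^{-\lambda_jr}\log\log r$ is enough, and no constant multiple of $e^{-\lambda_jr}$ is.

For $n$ equally spaced real columns, $\lambda_j=\frac\pi2\tan\frac\pi n$. For instance, let each $v_j$ be one plus an independent exponential variable of rate $\beta$. No source is then ever silent, and each $R_j$ has an exponential tail of rate $\beta\sqrt{n/2}$. With three sources, the theorem gives identifiability for $\beta<\pi/\sqrt2$.

For four complex columns with $|\mathbf a_j^*\mathbf a_k|^2=1/3$, the set $\Omega_j$ is an equilateral triangle of side $\sqrt{3/2}$, and $\lambda_j=4\sqrt2\,\pi/3$.

The eigenvalue has a geometric origin. Up to scale, a $2\times2$ covariance matrix is a point of a hyperbolic half-space. Near the edge belonging to source $j$, the cone of Section 2.1 becomes a vertical cylinder over $\Omega_j$, and the height is essentially $R_j$. We show that running a Brownian motion in this space has the same effect on the data as multiplying by a random common gain. The motion can thus imitate dominance, but only as often as it climbs the cylinder without touching the wall. That probability is of order $\Theta_j(r)$. Part (i) says that no other construction does better.

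With more sensors we obtain the order of the threshold, though not its constant. The proof is in Appendix C.

**Theorem 2** *Assume that the data are real and that $m\ge2$.*

*(i) If $E e^{\lambda R_j}=\infty$ for every $\lambda>0$, then source $j$ is identifiable.*

*(ii) If $\mathbf A$ is spanning, there are $\lambda>0$ and a model with $P(R_j\ge r)\ge e^{-\lambda r}$, for all $j$ and all large $r$, in which no source is identifiable.*

## 4 A contrast function and its accuracy

In this section the data are real and $n$ is known. From $T$ samples, compute the sign correlations

$$\hat\Gamma(\mathbf u,\mathbf w)=\frac1T\sum_{t=1}^T\operatorname{sgn}(\mathbf u^T\mathbf x(t))\operatorname{sgn}(\mathbf w^T\mathbf x(t)).$$

Let $\Gamma_{\mathbf B,\nu}$ be their expected value when the mixing matrix is $\mathbf B$ and $\mathbf v$ has distribution $\nu$. Define

$$J(\mathbf B)=\inf_\nu\ \sup_{\mathbf u,\mathbf w}\big|\hat\Gamma(\mathbf u,\mathbf w)-\Gamma_{\mathbf B,\nu}(\mathbf u,\mathbf w)\big|. \tag{7}$$

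The minimization over $\nu$ is convex, and $J$ is unaffected by the amplitudes of the samples. Let $\hat{\mathbf B}$ minimize $J$, to within $1/T$, over matrices with $n$ unit columns. We measure the error $\delta(\mathbf A,\hat{\mathbf B})$ by the largest sine of an angle between corresponding columns, under the best matching.

**Theorem 3** *(i) Assume that $\mathbf v(t)$ is ergodic and that every source satisfies the assumptions of Theorem 1(i) or Theorem 2(i). Then $\delta(\mathbf A,\hat{\mathbf B})\to0$ almost surely.*

*(ii) Let $\mathbf A_0$ be spanning. Let $\Phi$ be continuous and strictly decreasing on $[r_0,\infty)$, with $0<\Phi(r)\le\min(1/n,1/r)$ and $r^{-1}\log\Phi(r)\to0$. Consider all models in which $\mathbf A$ lies in a small neighbourhood of $\mathbf A_0$, the $\mathbf v(t)$ are i.i.d., and $P(R_j\ge r)\ge\Phi(r)$ for all $j$ and $r\ge r_0$. There are constants $c,C>0$ such that the following holds for large $T$. In every such model, with probability at least $1-1/T$,*

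$$\delta(\mathbf A,\hat{\mathbf B})\le C\,\big[\Phi^{-1}(T^{-1/6})\big]^{-2}.$$

*Every estimator, even one that is also given the matrices $\boldsymbol\Sigma(t)$, has an error of at least $c\,[\Phi^{-1}(1/T)]^{-2}$ with probability at least $1/8$ in some such model.*

The proof is in Appendix D. For $\Phi(r)=\exp(-r^\kappa)$ with $0<\kappa<1$, both bounds are of order $(\log T)^{-2/\kappa}$. Knowing the local covariances would then improve the minimax error by at most a constant factor.

## 5 Discussion

The closest earlier result to our construction is due to Letac and Massam [11]. They showed that a rotation-invariant random covariance gives the same Gaussian mixture as a random scalar. We use an infinitesimal version of this fact, which can be stopped at an arbitrary time and hence kept inside a prescribed cone. The hyperbolic description of the Cauchy family is classical [12]. The proof of Theorem 1(i) combines the vanishing of an exterior potential, familiar from quadrature domains [8], with Carleman's differential inequality [3].

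The results have several limits. They concern $\mathbf A$, since the source values cannot in general be recovered when $n>m$. The threshold describes what a tail bound can guarantee, and a particular model below it may still be identifiable. The variances in Theorem 1(ii) are correlated in time, but their paths are not smooth. We have not determined the critical exponent for more than two sensors, and we give no efficient algorithm for minimizing (7).

Some restriction on the $y_j$ is also necessary. Rotating two i.i.d. symmetric sources by $45^\circ$ gives a vector that is invariant under sign changes, and any such vector has the product form in (4) with $y_j=\pm1$.

To conclude, two sensors can locate any number of conditionally Gaussian sources with unknown variance dependencies, provided that each source dominates often enough. The required frequency is given by (6), and it cannot be lowered.

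## A Proof of Theorem 1(i)

Put $d=2$ for real data and $d=3$ for complex data, and identify the scalars with $\mathbb R^{d-1}$. Let $\mu=(d-2)/2$. For $z=(\xi,h)\in\mathbb R^{d-1}\times[0,\infty)$, define

$$\mathbf M(z)=\begin{pmatrix}|\xi|^2+h^2&\xi\\ \bar\xi&1\end{pmatrix}. \tag{A.1}$$

Take $j=1$, with $\mathbf a_1=(1,0)^T$. Put $D_k=v_k^2|a_{2k}|^2$ and $D=\sum_{k\ge2}D_k$. If $D>0$, then $\boldsymbol\Sigma=D\,\mathbf M(z)$, where

$$\xi=\sum_{k\ge2}\frac{D_k}{D}\alpha_k,\qquad h^2=R_1^2+\sum_{k\ge2}\frac{D_k}D|\alpha_k-\xi|^2. \tag{A.2}$$

Thus $\xi\in\Omega_1$ and $R_1\le h\le R_1+\operatorname{diam}\Omega_1$.

Given $\mathbf v$, the ratio $\rho=x_1/x_2$ is distributed as $\xi+hg_1/g_2$, where $g_1,g_2$ are independent standard Gaussians. For $h>0$ its density is

$$P(z,\rho)=\frac1\pi\left(\frac{h}{|\rho-\xi|^2+h^2}\right)^{d-1}.$$

Suppose that another model gives the same distribution of $\mathbf x$ and has no column parallel to $\mathbf a_1$. All its slopes $\alpha'_k$ are finite, so its point $z'$ satisfies $|z'|^2=\Sigma'_{11}/\Sigma'_{22}\le\max_k|\alpha'_k|^2$. Moreover $x_2\ne0$ almost surely, so $D>0$ almost surely in the first model. The result now follows from this lemma.

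**Lemma 1** *Let $\Omega\subset\mathbb R^{d-1}$ be compact and convex, with nonempty interior and lowest Dirichlet eigenvalue $\lambda^2$. Let $z=(\xi,h)$ be a random point of $\Omega\times[0,\infty)$, and let $z'=(\xi',h')$ be a bounded random point. If they give the same distribution of $\rho$, then $P(h\ge r)=O(r^{-\mu}e^{-\lambda r})$.*

*Proof.* Choose $L$ so that $z'$ and $\Omega\times\{0\}$ lie in the box $Z=\{|\xi|\le L,\ 0\le h\le L\}$.

*Step 1: a moment identity.* For $|\rho|>L$, both distributions have continuous densities, so

$$EP(z,\rho)=EP(z',\rho). \tag{A.3}$$

Multiply by $|\rho|^{2(d-1)}$ and let $|\rho|\to\infty$. Fatou's lemma shows that $Eh^{d-1}<\infty$. Dominated convergence then gives

$$Eh^{d-1}=E(h')^{d-1}. \tag{A.4}$$

*Step 2: the Green potentials.* Let $(\eta,b)$ be a variable point with $b>0$. Write $p$ and $q$ for its Euclidean distances to $(\xi,h)$ and $(\xi,-h)$. The Green function of hyperbolic space is

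$$G(\eta,b;z)=\frac1{2\pi}\log\frac qp\quad(d=2),\qquad G(\eta,b;z)=\frac{(q-p)^2}{8\pi pq}\quad(d=3).$$

For the operator $\mathcal L=\Delta-2\mu b^{-1}\partial_b$, it is a supersolution, and a solution away from $z$. Direct calculation gives

$$G=\frac{b^{d-1}}{d-1}P(z,\eta)+O(b^{d+1})\quad(b\to0),\qquad \int G\,d\eta=\frac{\min(b,h)^{d-1}}{d-1}. \tag{A.5}$$

Define $W(\eta,b)=EG(\eta,b;z)-EG(\eta,b;z')$. We claim that

$$W(\eta,b)=0\quad\text{for }b>L,\ \eta\notin\Omega. \tag{A.6}$$

The formulas for $G$ also make sense for $b\le0$. Near a point at positive distance from the supports of $z$ and $z'$ and from their reflections, they extend holomorphically to a fixed complex neighbourhood, with a bound uniform in $z$ and $z'$. Hence $W$ is real analytic there.

Near a point $(\eta,0)$ with $|\eta|>L$, expand $W=\sum_kW_k(\eta)b^k$. By (A.3) and (A.5), $W_k=0$ for $k\le d-1$. The equation $\mathcal LW=0$ gives

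$$k(k-d+1)W_k=-\Delta_\eta W_{k-2},$$

so all the coefficients vanish. Any point in (A.6) can be joined to such a boundary point while avoiding $Z$ and $\Omega\times[0,\infty)$: move horizontally away from $\Omega$, and then down. Analytic continuation proves (A.6).

*Step 3: decay inside the cylinder.* On $b>L+1$, the function $W$ is a supersolution, and it is bounded below because $EG(\cdot\,;z')$ is bounded there. Thus $W^-=\max(-W,0)$ is a bounded subsolution. Put $V=b^{-\mu}W^-$. In the sense of distributions,

$$\Delta V=b^{-\mu}\mathcal LW^-+\mu(\mu+1)b^{-2}V\ge0.$$

So $V$ is bounded, nonnegative and subharmonic, and it vanishes for $\eta\notin\Omega$.

Let $V_\epsilon$ be a mollification of $V$ at scale $\epsilon<1$. Its horizontal sections are supported in the $\epsilon$-neighbourhood of $\Omega$. The lowest Dirichlet eigenvalue $\lambda_\epsilon^2$ of this neighbourhood tends to $\lambda^2$, since the neighbourhood lies in a dilation of $\Omega$ by $1+O(\epsilon)$.

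Set $N(b)^2=\int V_\epsilon^2\,d\eta$. Wherever $N>0$,

$$NN''+(N')^2\ge\int\big((\partial_bV_\epsilon)^2+|\nabla_\eta V_\epsilon|^2\big)\,d\eta\ge(N')^2+\lambda_\epsilon^2N^2.$$

Hence $N''\ge\lambda_\epsilon^2N$ there. Since $N$ is bounded, the maximum principle gives $N(b)\le N(L+2)e^{-\lambda_\epsilon(b-L-2)}$. The value $N(L+2)$ is bounded uniformly in $\epsilon$. Applying the Cauchy–Schwarz inequality and letting $\epsilon\to0$, we get

$$\int_{r-2}^{r-1}\!\int V\,d\eta\,db=O(e^{-\lambda r}). \tag{A.7}$$

*Step 4: the tail.* For $b>L+1$, (A.4) and (A.5) give

$$E\big(h^{d-1}-b^{d-1}\big)_+=-(d-1)\int W\,d\eta\le(d-1)\,b^\mu\int V\,d\eta.$$

For $b\le r-1$, the left side is at least $r^{d-2}P(h\ge r)$. Integrate over $b\in[r-2,r-1]$ and use (A.7). Since $d-2=2\mu$, the lemma follows. ∎

## B Proof of Theorem 1(ii)

We state the construction for any $d\ge2$, again with $\mu=(d-2)/2$. Here $\mathbf M(z)$ is either (A.1) or its version for $m=d$ real sensors,

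$$\mathbf M(z)=\begin{pmatrix}|\xi|^2+h^2&\xi^T\\ \xi&\mathbf I\end{pmatrix}.$$

In each case, for a fixed $\mathbf u\ne0$, the function $\mathbf u^*\mathbf M(z)\mathbf u$ is either a positive constant or a positive multiple of $|z-z_{\mathbf u}|^2$, where $z_{\mathbf u}$ is a point at height zero.

**Lemma 2** *Let $\Omega$ and $\lambda$ be as in Lemma 1, let $\psi$ be the positive eigenfunction with maximum one, and let $L>0$. Let $z_0=(\xi_0,h_0)$, with $\xi_0$ interior to $\Omega$ and $h_0$ sufficiently large in terms of $\Omega$ and $L$. There are a random point $z=(\xi,h)\in\Omega\times[L,\infty)$ and a random scalar $D>0$ with these properties.*

*(a) For every $\mathbf u$, the variable $D\,\mathbf u^*\mathbf M(z)\mathbf u$ has the distribution of $e^{g}\,\mathbf u^*\mathbf M(z_0)\mathbf u$, with $g$ real standard Gaussian.*

*(b) For $r\ge h_0$, we have $P(h\ge r)\ge c\,\psi(\xi_0)e^{\lambda h_0}r^{-\mu}e^{-\lambda r}$, where $c>0$ depends only on $\Omega$ and $d$.*

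*Proof.* We use standard stochastic calculus [15]. Let $\boldsymbol\beta$ be a Brownian motion in $\mathbb R^d$, and let $z_\tau$ be the hyperbolic Brownian motion

$$dz_\tau=h_\tau\,d\boldsymbol\beta_\tau-\mu h_\tau\mathbf e_d\,d\tau,$$

started at $z_0$. Its generator is $\frac12h^2\mathcal L$, with $\mathcal L$ as in Appendix A. Let $\sigma$ be its exit time from the interior of $\Omega\times[L,\infty)$. We take $z=z_{1\wedge\sigma}$ and $D=e^{-\beta_d(1)}$.

For (a), let $\ell(z)=\log\mathbf u^*\mathbf M(z)\mathbf u$. From the form of $\ell$ noted above,

$$\mathcal L\ell=0,\qquad |h\nabla\ell-\mathbf e_d|^2=1.$$

By Itô's formula, $\ell(z_{\tau\wedge\sigma})-\beta_d(\tau)$ is a continuous local martingale. Its integrand is $h\nabla\ell-\mathbf e_d$ before $\sigma$ and $-\mathbf e_d$ afterwards. Both have unit length, so by Lévy's theorem it is a standard Brownian motion started at $\ell(z_0)$. Taking $\tau=1$ proves (a).

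For (b), change to the clock $s=\int h_\tau^2\,d\tau$. The process becomes $(X_s,Y_s)$, where $X$ is a standard Brownian motion in $\mathbb R^{d-1}$ and $Y$ is an independent diffusion with unit noise and drift $-\mu/Y$. The original clock is $\tau=\int Y_s^{-2}ds$.

Let $S$ be the exit time of $X$ from $\Omega$. Since $e^{\lambda^2s/2}\psi(X_s)$ stopped at $S$ is a martingale, $P(S>s)\ge\psi(\xi_0)e^{-\lambda^2s/2}$. From any point of $\Omega$, exit occurs within unit time with probability bounded below. Therefore

$$P(s<S\le s+1)\ge c\,\psi(\xi_0)e^{-\lambda^2s/2}. \tag{B.1}$$

Let $\zeta$ be the first time at which $Y=r+1$. Let $\mathcal E$ be the event that $\zeta<\infty$ and

$$Y_s\ge\tfrac12(h_0+\lambda s)\ \text{ for }s\le\zeta+1,\qquad |Y_s-r-1|\le1\ \text{ for }\zeta\le s\le\zeta+1.$$

On $\mathcal E$, for large $h_0$, the height stays above $L$ up to time $\zeta+1$, and $\int_0^{\zeta+1}Y_s^{-2}ds\le4/(\lambda h_0)\le1$. If also $\zeta<S\le\zeta+1$, then $\sigma\le1$ and the final height is at least $r$. By independence and (B.1),

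$$P(h\ge r)\ge c\,\psi(\xi_0)\,E\big[1_{\mathcal E}\,e^{-\lambda^2\zeta/2}\big]. \tag{B.2}$$

Let $Q$ be the law under which $Y$ is a Brownian motion with drift $\lambda$. On $\mathcal E$, Girsanov's theorem gives the density, up to time $s=\zeta+1$,

$$\frac{dP}{dQ}=\Big(\frac{h_0}{Y_s}\Big)^\mu\exp\Big(-\lambda(Y_s-h_0)+\frac{\lambda^2s}2-\frac{\mu(\mu+1)}2\int_0^sY^{-2}\Big).$$

This is at least $c\,r^{-\mu}e^{-\lambda(r-h_0)}e^{\lambda^2\zeta/2}$.

It remains to bound $Q(\mathcal E)$ below. Under $Q$, the path stays above $\frac12(h_0+\lambda s)+1+\frac\lambda2$ forever with probability $1-e^{-\lambda(h_0/2-1-\lambda/2)}$, which is at least $\frac12$ for large $h_0$. So it does so up to time $\zeta$ with at least this probability. By the strong Markov property, it then stays within distance one of $r+1$ for a unit of time with a fixed positive probability. These two events imply $\mathcal E$. Substitution in (B.2) proves (b). ∎

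We now prove the theorem. For source $j$, apply Lemma 2 with $\Omega=\Omega_j$ and $L=\operatorname{diam}\Omega_j$. Write $\xi$ measurably as a convex combination of the slopes. Reading (A.2) backwards expresses $D\mathbf M(z)$ in the form (3), with $R_j\ge h-L$.

The characteristic function of $\mathbf x$ at $\mathbf u$ depends only on the distribution of $\mathbf u^*\boldsymbol\Sigma\mathbf u$. So, by (a), $\mathbf x$ has the same distribution as if its covariance were $e^g\boldsymbol\Sigma_j$, where $\boldsymbol\Sigma_j=\mathbf M(z_0)$ in the coordinates of source $j$. By (b), $P(R_j\ge r)/\Theta_j(r)$ exceeds any prescribed constant for all large $r$, once $h_0$ is large enough.

Let $\mathbf B=\mathbf U\mathbf A$, where $\mathbf U$ is a small rotation (unitary, in the complex case) with no $\mathbf a_k$ as an eigenvector. Then no column of $\mathbf B$ is parallel to a column of $\mathbf A$, and the sets $\Omega_j$ are unchanged. In the rotated coordinates, $\boldsymbol\Sigma_j$ is a positive multiple of $\mathbf M(z_0')$, with $z_0'$ close to $z_0$. Starting Lemma 2 at $z_0'$ therefore gives a model for $\mathbf B$ with the same distribution of $\mathbf x$, and with nearly the same constant in the tail bound.

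Finally, take a stationary Markov chain on $2n+1$ states. At each step it keeps its state with probability $\frac12$, and otherwise draws a new state uniformly.

- In state $j\le n$, draw $\mathbf v(t)$ afresh from the construction for source $j$.
- In the other $n+1$ states, let $(v_k^2)_k$ equal one of $n+1$ fixed, affinely independent, strictly positive vectors. Since $\mathbf A$ is spanning, the model with $\mathbf B$ can reproduce these covariances with nearby vectors, which are still positive and affinely independent.

Given the chain, the samples are independent and have the same distributions in both models. The two processes therefore have the same law, and both models are ergodic. The tail probabilities lose only a factor $2n+1$.

In each model, $\mathbf K$ is $2^{-|\Delta t|}$ times the covariance matrix of the vector $\big(E[v_k^2\mid\text{state}]\big)_k$. This matrix is positive definite by affine independence. All moments are finite, because $\sum_kv_k^2=\operatorname{tr}\boldsymbol\Sigma$ and, in each state, the diagonal entries of $\boldsymbol\Sigma$ are lognormal or constant. ∎

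## C Proof of Theorem 2

For (i), take $j=1$, and suppose that an equivalent model has no column parallel to $\mathbf a_1$. Choose a unit vector $\mathbf w\perp\mathbf a_1$ that is not orthogonal to any other column of either model. Apply the reduction of Appendix A to the pair $(\mathbf a_1^T\mathbf x,\mathbf w^T\mathbf x)$.

Since $|\mathbf w^T\mathbf a_k|\le\sin\theta_{1k}$, the height satisfies $h\ge R_1$. Lemma 1, with any interval containing the slopes, shows that $R_1$ has an exponential moment. This contradicts the assumption.

For (ii), fix $j$ and choose linear coordinates in which $\mathbf A\mathbf A^T=\mathbf I=\mathbf M(0,1)$ and $\mathbf a_j$ is parallel to $\mathbf e_1$. By spanning, for $\xi$ in a small ball $\Omega$, the matrix $\mathbf M(\xi,1)$ has the form (3) with coefficients close to one. Also,

$$\mathbf M(\xi,h)=\mathbf M(\xi,1)+(h^2-1)\mathbf e_1\mathbf e_1^T.$$

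So for $h\ge1$ this matrix has the form (3), with $R_j\ge ch$.

Apply Lemma 2 with $d=m$, $L=1$ and $\xi_0=0$. Choose $j$ uniformly, and draw independently at each time. This gives the tail bounds. The data are distributed as if the covariance were $e^g$ times one of $n$ fixed matrices, each a strictly positive combination of the $\mathbf a_k\mathbf a_k^T$. By spanning, every matrix close to $\mathbf A$ generates the same process. ∎

## D Proof of Theorem 3

The products of signs in (7) are differences of indicators of sets in a Vapnik–Chervonenkis class. For such a class, empirical frequencies converge uniformly, almost surely, under stationary ergodic sampling [1]. Under i.i.d. sampling, the uniform error is $O(\sqrt{\log T/T})$ with probability at least $1-1/T$ [17].

Choose $\hat\nu$ within $1/T$ of the infimum in $J(\hat{\mathbf B})$. Let $\epsilon$ be the uniform distance between $\Gamma_{\hat{\mathbf B},\hat\nu}$ and the true sign correlation. Then $\epsilon$ is at most twice the sampling error plus $2/T$. Primes will refer to the fitted model.

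For a unit vector $\mathbf w\perp\mathbf a_1$, define $\rho$ and $z$ from the pair $(\mathbf a_1^T\mathbf x,\mathbf w^T\mathbf x)$, as in Appendix C. For real $c$,

$$\operatorname{sgn}(\rho-c)=\operatorname{sgn}\big((\mathbf a_1-c\mathbf w)^T\mathbf x\big)\operatorname{sgn}(\mathbf w^T\mathbf x), \tag{D.1}$$

where both sides are zero if $\rho=\infty$.

**Consistency.** Suppose that a subsequence of $\hat{\mathbf B}$ converges to a matrix with no column parallel to $\mathbf a_1$. Choose $\mathbf w$ for this limit as in Appendix C. The fitted points $z'$ are eventually uniformly bounded, so their distributions have a weak limit point. Since $\epsilon\to0$, (D.1) shows that this limit gives the true distribution of $\rho$. Lemma 1 then contradicts the assumption on $R_1$. The same holds for every column, which proves (i).

**A test function.** Write $z=\xi+ih$, and for $\ell\ge r_0$ put

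$$p=\Phi(3\ell),\qquad k=2\log\frac8p,\qquad f(z)=\exp\frac{kz}{z+i\ell}.$$

By assumption, $k/\ell\to0$ as $\ell\to\infty$. We have

$$e^{kh/(h+\ell)}\le|f(z)|\le e^{k|z|/\ell},\qquad f=|f|e^{-i\vartheta},\quad\vartheta=\frac{k\ell\xi}{|z+i\ell|^2}.$$

At $z=\infty$ we set $f=e^k$ and $\vartheta=0$. Since $h\ge R_1$,

$$E|f(z)|\ge pe^{3k/4}=8e^{k/4}. \tag{D.2}$$

Let $F$ be the real part of $f$ times a constant of modulus one. Poisson's formula gives $EF(\rho)=EF(z)$. On the real line, $z/(z+i\ell)$ traces a circle of diameter one, so $F$ has total variation at most $\pi ke^k$. Since $F(\rho)=F(\infty)+\frac12\int\operatorname{sgn}(\rho-c)\,dF(c)$, (D.1) yields

$$|EF(z)-EF(z')|\le\tfrac\pi2\,ke^k\epsilon. \tag{D.3}$$

We also use Bang's observation [2]: for at most $2n$ unit vectors, some unit vector in their span has inner product at least $1/(2n)$ in modulus with each of them. Indeed, choose signs to maximize the length of their sum, and normalize that sum. Let $\theta$ be a positive lower bound on the $\sin\theta_{jl}$, $j\ne l$, over the neighbourhood of $\mathbf A_0$, and put $\Lambda=4n/\theta$.

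**A coarse bound.** Fix a small $\delta_0>0$. Suppose that every fitted column makes an angle of sine at least $\delta_0$ with $\mathbf a_1$. Apply Bang's observation to the normalized projections onto $\mathbf a_1^\perp$ of all the other columns of both models. This gives $\mathbf w$ with $|\xi|\le\Lambda$ and $|z'|\le2n/\delta_0$.

Fix $\ell\ge8n/\delta_0$ with $k\Lambda\le\ell$. In the true model $|\vartheta|\le1$, so (D.2) gives $E\operatorname{Re}f(z)\ge4e^{k/4}$. In the fitted model $|f(z')|\le e^{k/4}$. By (D.3), $\epsilon$ is bounded below by a constant. Thus for large $T$ every true column has a fitted column close to it. These are distinct when $\delta_0$ is small, so $\delta=\delta(\mathbf A,\hat{\mathbf B})\le\delta_0$.

**The upper bound.** Suppose that $\delta>0$ is attained by $\mathbf a_1$ and $\mathbf b_1$. Apply Bang's observation to the projections of $\mathbf b_1,\mathbf a_2,\dots,\mathbf a_n$. For small $\delta_0$, all the slopes of the columns $2,\dots,n$ in both models are at most $\Lambda$ in modulus. After changing the sign of $\mathbf w$ if necessary,

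$$\gamma=\frac{\mathbf w^T\mathbf b_1}{\mathbf a_1^T\mathbf b_1}\quad\text{satisfies}\quad\frac\delta{2n}\le\gamma\le2\delta\le\frac1\Lambda.$$

The first source contributes nothing to $\Sigma'_{12}-\gamma\Sigma'_{11}$. Dividing this quantity by $\Sigma'_{22}$ gives

$$\big|\xi'-\gamma|z'|^2\big|\le2\Lambda. \tag{D.4}$$

Take $\ell=10\sqrt{\Lambda/\gamma}$ and $\omega=k\Lambda/\ell$. For small $\delta_0$ we have $\ell\ge r_0$ and $100\omega\le\pi$. Let $F=|f|\sin(2\omega-\vartheta)$.

In the true model $|\vartheta|\le\omega$, so $EF(z)\ge8e^{k/4}\sin\omega$.

In the fitted model, (D.4) puts $\vartheta$ within $2\omega$ of $100\omega|z'|^2/|z'+i\ell|^2$. There are two cases.

- If $|z'|\ge\ell/4$, then $2\omega\le\vartheta\le102\omega$, and $F(z')\le0$.
- Otherwise $-2\omega\le\vartheta\le102\omega$, and $F(z')\le e^{k/4}\sin4\omega\le4e^{k/4}\sin\omega$.

The two expectations therefore differ by at least $4e^{k/4}\sin\omega$. Now (D.3) and $p\le1/(3\ell)$ give

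$$\epsilon\ge c\,p^{3/2}/\ell\ge c\,p^{5/2}.$$

For large $T$ this forces $p\le T^{-1/6}$, that is, $3\ell\ge\Phi^{-1}(T^{-1/6})$. Since $\delta\le2n\gamma=200n\Lambda/\ell^2$, the upper bound follows.

**The lower bound.** Put $r_T=\Phi^{-1}(1/T)$. Let $I$ be uniform on $\{1,\dots,n\}$. Let $Y\ge0$ be independent of it, with $P(Y\ge r)=n\Phi(r)$ for $r\ge r_0$. The first model has mixing matrix $\mathbf A_0$ and

$$\boldsymbol\Sigma=\mathbf A_0\mathbf A_0^T+2nY^2\mathbf a_I\mathbf a_I^T.$$

Obtain $\mathbf B$ by turning $\mathbf a_1$ through an angle $c/r_T^2$. The second model uses the same $\boldsymbol\Sigma$, except when $I=1$ and $Y>r_T$, in which case it uses $\mathbf B\mathbf B^T+2nY^2\mathbf b_1\mathbf b_1^T$.

In the second model, $\boldsymbol\Sigma-2nY^2\mathbf b_I\mathbf b_I^T$ is always within $O(c)$ of $\mathbf B\mathbf B^T$. For small $c$, spanning shows that it is a combination of the $\mathbf b_l\mathbf b_l^T$ with coefficients in $[0,2]$. Hence $R_I\ge Y$ in both models, and both belong to the class.

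The two samples, including their covariance matrices, can be coupled to agree with probability $(1-1/T)^T\ge\frac14$. On that event, any estimate is at distance at least $c/(4r_T^2)$ from one of the two mixing matrices. So this happens with probability at least $\frac18$ in one of the models. ∎
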